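\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cS}{\mathcal S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PLS}{\mathsf{PLS}}
\DeclareMathOperator{\un}{unit}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Local Training of Variational Quantum Algorithms Is Easy, PLS-Complete, or NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approaching a local minimizer of a variational quantum objective was recently shown to be $\NP$-hard for one family of circuits with shared parameters. Which observables and architectures cause this hardness was left open. In this Letter, we classify the problem for circuits of independent single-qubit rotations and every fixed set of one- and two-qubit interactions. One-local interactions are easy. Other interactions that are diagonal in a common single-qubit basis give a $\PLS$-complete problem, which is solvable in polynomial time for polynomially bounded weights. Every remaining set gives a strongly $\NP$-hard problem, even with constant error in each angle. This includes the Heisenberg, XY, and transverse-field Ising models. If some qubits may be frozen, the same trichotomy holds for interactions of any locality. If fixed circuits built from any one entangling gate are also allowed, every nontrivial set is hard. The main tool is an exact embedding of a hard quartic form into the soft modes of a spin system, which controls all of its local minimizers.
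\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm (VQA) is useful only if its parameters can be trained at a reasonable cost~\cite{cerezo}. Training means lowering an objective $F(\theta)=\langle0|U(\theta)^\dagger HU(\theta)|0\rangle$, defined by a parameterized circuit $U(\theta)$ and an observable $H$. Global minimization is $\NP$-hard~\cite{bittel}, and the optimizers used in practice aim only for a local minimum.

Koh, Mundo, Sakos, and Varvitsiotis~\cite{koh} proved that even approaching a local minimizer is strongly $\NP$-hard. They adapt a theorem of Ahmadi and Zhang on quadratic programs~\cite{ahmadi}, using a diagonal two-local observable and a circuit in which each angle drives two rotations. Later work enlarged the distance at which hardness holds~\cite{senge} and treated more restricted quadratic programs~\cite{cubic}. On the other side, circuits with a constant number of parameters can be optimized approximately in randomized polynomial time, given a quantum device~\cite{sakos}. Reference~\cite{koh} closes by asking for a systematic description of the observables and architectures that make local training hard.

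For \emph{global} minimization, classifications of this kind exist. Cubitt and Montanaro classified the ground-state problem for all sets of two-qubit interactions~\cite{cm}. Kallaugher \emph{et al.} showed that optimizing over product states is $\NP$-complete for every such set that is not one-local~\cite{kall}. Their gadgets control low-energy states approximately, whereas a local optimizer may return a metastable state of any energy. Other results on local optimality concern different notions, such as stability under local unitary or thermal perturbations~\cite{chen} and approximate second-order stationarity~\cite{konto}.

In this Letter, we give the local classification. Its boundary differs from the global one. For Ising and other diagonal interactions, local training with independent angles lies in the local search class $\PLS$, so it is not $\NP$-hard unless $\NP=\mathsf{coNP}$~\cite{jpy}. With polynomially bounded weights it takes polynomial time. In particular, the instances of Ref.~\cite{koh} become easy once their angles are untied. Every other set of two-qubit interactions that couples qubits is strongly $\NP$-hard, with no parameter sharing and no added fields. As a special case, it is strongly $\NP$-hard to approximate any metastable state of a classical Heisenberg spin glass.

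With independent angles, the energy is affine in each Bloch vector, so the squared variables used in Refs.~\cite{koh,ahmadi} are unavailable. We obtain nonlinearity from the curvature of the Bloch sphere instead. Four spins tuned to a critical point have one soft mode, with quartic energy. Weakly coupled probe spins subtract fourth powers of chosen linear combinations of these modes, producing a quartic form that encodes \textsc{Max-Cut}. The fields needed for this construction come from a small system all of whose local minimizers are equivalent. Symmetry and convexity then force every other degree of freedom to vanish exactly.

\section{Main result}

Fix a finite set $\cS$ of Hermitian operators on qubits, with algebraic entries. An \emph{$\cS$-observable} is a weighted sum of elements of $\cS$, each applied to an ordered tuple of distinct qubits. Weights may have either sign. We call $\cS$ \emph{one-local} if each element is a sum of single-qubit operators. We call it \emph{classical} if some single-qubit change of basis, applied to every qubit, makes all its elements diagonal.

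The circuit applies a general rotation to each qubit:
\begin{equation}\label{eq:circuit}
U(\theta)=\bigotimes_{i=1}^N R_x(\theta_{i3})R_y(\theta_{i2})R_x(\theta_{i1}),
\end{equation}
where $R_x(t)=\mathrm e^{-\mathrm itX/2}$ and $R_y(t)=\mathrm e^{-\mathrm itY/2}$. \emph{Local training} is the following task: given an $\cS$-observable, output a rational vector within $\ell_\infty$-distance $1/4$ of some local minimizer of $F$. Local minimizers need not be strict.

Weights are integer combinations of a fixed basis of a real number field $\mathbb K$. They are \emph{bounded} if these integers are polynomially bounded, and \emph{strong} hardness means hardness for bounded weights. Our upper bounds hold for every $\mathbb K$. Our lower bounds hold once $\mathbb K$ contains finitely many constants determined by $\cS$. For $\{XX+YY+ZZ\}$, $\{XX+YY\}$, and $\{XX,Z\}$, integer weights suffice. By $\PLS$-complete we mean equivalent, under polynomial-time search reductions, to the complete problems of $\PLS$.

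\begin{theorem}\label{thm:main}
Let $\cS$ consist of one- and two-qubit operators.
\begin{enumerate}
\item If $\cS$ is one-local, local training takes polynomial time.
\item Otherwise, if $\cS$ is classical, local training is $\PLS$-complete, and takes polynomial time for bounded weights.
\item Otherwise, local training is strongly $\NP$-hard.
\end{enumerate}
\end{theorem}

Two further theorems describe larger architectures. A qubit is \emph{frozen} if its trainable rotation is replaced by a fixed gate that prepares an eigenstate of $X$, $Y$, or $Z$.

\begin{theorem}\label{thm:frozen}
If instances may contain frozen qubits, the trichotomy of Theorem~\ref{thm:main} holds for every finite set $\cS$, of any locality.
\end{theorem}

\begin{theorem}\label{thm:ent}
Let $V$ be any entangling two-qubit gate. Suppose that the layer \eqref{eq:circuit} may be followed by a parameter-free circuit of $V$ gates and single-qubit gates, with ancillas. Then local training is strongly $\NP$-hard whenever $\cS$ contains an operator that is not a multiple of the identity. This holds already at logarithmic depth, for objectives that can be evaluated efficiently on a classical computer.
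\end{theorem}

All three hardness statements come from one proposition. Let $\Ball$ and $\Sph$ be the unit ball and sphere of $\mathbb R^3$, with axes $e_x,e_y,e_z$, and write $\un(a)=a/|a|$. A \emph{spin} is a variable in $\Ball$. An \emph{energy} is a function on $\Ball^N$ that is affine in each spin.

We reduce from \textsc{Max-Cut}, the $\NP$-complete problem of deciding whether an unweighted graph $G$ on $n\ge2$ vertices has a cut of size at least $k$~\cite{gjs}. An energy with a list of marked pairs of spins \emph{reveals} $(G,k)$ if the following holds at every local minimizer over $\Ball^N$. All marked spins are unit vectors. In a no-instance, the two spins of each marked pair are equal. In a yes-instance, the spins of some marked pair make an angle greater than $3.1$.

\begin{proposition}\label{prop:core}
Fix $M=\diag(1,\sigma_y,\sigma_z)$ with algebraic $0\le\sigma_y\le\sigma_z\le1$. Put $e=e_y$ if $M=I$, and $e=e_z$ otherwise. In polynomial time we can construct an energy with bounded weights that reveals $(G,k)$. Its spins are divided into left spins $u$ and right spins $v$, and all marked spins are right spins. It can be taken to be a linear combination of
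\begin{enumerate}
\item[(a)] couplings $u\tp Mv$ and fields $e\cdot u$, $e_x\cdot v$, $e_z\cdot v$; or
\item[(b)] couplings $u\tp Mv$ alone, provided $\sigma_z>0$.
\end{enumerate}
\end{proposition}

The proof uses four lemmas. The first supplies the quartic form. Its penalty term follows the reduction of Hendrickx and Olshevsky for matrix $p$-norms~\cite{ho}. The use of homogeneity with a half-integer threshold follows Ref.~\cite{ahmadi}. We also need a lower bound on the gradient.

\begin{lemma}\label{lem:quartic}
In polynomial time we can construct
\begin{equation}
p(x)=A\sum_{i=1}^n x_i^4-\sum_jc_j(a_j\cdot x)^4,
\end{equation}
with polynomially bounded positive integers $A,c_j$ and integer vectors $a_j$, such that $\sum_jc_ja_ja_j\tp=\diag(D_1,\dots,D_n)$ and:
\begin{enumerate}
\item In a no-instance, $p(x)>0$ for all $x\ne0$.
\item In a yes-instance, $p(s)\le-1$ for some $s\in\{\pm1\}^n$, and $\|\nabla p(x)\|_1\ge\|x\|_\infty^3$ for all $x$.
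\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ have $m$ edges, with $1\le k\le m$. Define
\begin{align*}
p_1={}&(64m+192k-96)\sum_ix_i^4\\
&-n\sum_{ij\in G}\bigl[(2x_i-2x_j)^4+4(x_i+x_j)^4\bigr],\\
p_2={}&\sum_{i<j}\bigl[8x_i^4+8x_j^4-(x_i+x_j)^4-(x_i-x_j)^4\bigr].
\end{align*}
Then $p_2=6\sum_{i<j}(x_i^2-x_j^2)^2$. At a sign vector $s$ we have $p_1(s)=96n(2k-1-2\,\mathrm{cut}(s))$, so $|p_1(s)|\ge96$. Let the polynomially bounded integer $C$ bound $|p_1|$ and $\|\nabla p_1\|_1$ on $[-1,1]^n$. Set $K=n^2C^3$ and $p=p_1+Kp_2$. This has the required form, since the off-diagonal entries of $\sum_j c_ja_ja_j\tp$ cancel within each bracket.

By homogeneity, assume $\|x\|_\infty=1$. Let $\Delta=1-\min_ix_i^2$ and let $s$ be a nearest sign vector. Then
\[
|p_1(x)-p_1(s)|\le C\Delta,\qquad 6\Delta^2\le p_2(x)\le3n^2\Delta^2.
\]
In a no-instance, $\Delta\le1/C$ gives $p(x)\ge95$, and $\Delta>1/C$ gives $p(x)\ge6n^2C-C>0$.

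In a yes-instance, a maximum cut gives a sign vector with $p\le-96$. If $\Delta\ge C/K$, choose $i$ with $|x_i|=1$. Then
\[
x_i\partial_ip\ge24K\sum_j(1-x_j^2)-C\ge23C.
\]
If $\Delta<C/K$, then $|p(x)-p_1(s)|\le4$, and Euler's identity gives $\|\nabla p(x)\|_1\ge4|p(x)|\ge1$.
\end{proof}

A spin aligned with the field $e_z+te_x$ has energy $\psi(t)=-\sqrt{1+t^2}$. The next lemma extracts a negative fourth power from $\psi$, with a remainder that is monotone at every scale. Put $\Psi_\beta(t)=2\psi(\beta+t)+2\psi(\beta-t)$.

\begin{lemma}\label{lem:profile}
There are positive rationals $\beta,\mu_2,\mu_4$ such that
\begin{align*}
\Psi_\beta(t)&=\Psi_\beta(0)-\mu_2t^2-\mu_4t^4+\rho(t),\\
\Psi_0(t)&=-4-2t^2+\rho_0(t),
\end{align*}
where $0\le t\rho'(t)=O(t^6)$ and $0\le t\rho_0'(t)\le2t^4$ on all of $\mathbb R$.
\end{lemma}

\begin{proof}
The claim about $\rho_0$ follows from $\rho_0'(t)=4t[1-(1+t^2)^{-1/2}]$. For $\chi=\psi^{(4)}$ we have
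\[
\chi(t)=\frac{3-12t^2}{(1+t^2)^{7/2}},\qquad
\chi'(t)=\frac{15t(4t^2-3)}{(1+t^2)^{9/2}}.
\]
Thus $\chi$ vanishes at infinity and attains its negative minimum only at $\pm\beta_0$, where $\beta_0=\sqrt3/2$. Also $\chi''(\beta_0)>0$. For all $\beta$ close to $\beta_0$,
\begin{equation}\label{eq:chi}
\chi(\beta+t)+\chi(\beta-t)\ge2\chi(\beta)\qquad(t\in\mathbb R).
\end{equation}
Indeed, for $|t|$ below a small constant this follows from convexity near $\beta_0$. For the other $t$, it holds at $\beta_0$ with a uniform margin, and $\chi$ is Lipschitz.

Choose such a $\beta$ with both $\beta$ and $\sqrt{1+\beta^2}$ rational; these numbers are dense. Put $\mu_2=-2\psi''(\beta)$ and $\mu_4=-\chi(\beta)/6$. Then $\rho$ is even, its derivatives of order at most five vanish at $0$, and its sixth derivative is bounded. By \eqref{eq:chi}, $\rho^{(4)}\ge0$. Both claims about $\rho$ follow.
\end{proof}

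Our gadgets must keep working when other spins act on them weakly. Call a point a \emph{limit minimizer} of an energy $E$ if it is a limit of local minimizers of $E+\ell_j$, for linear functions $\ell_j\to0$. By compactness, if $\ell$ is a small linear function, every local minimizer of $E+\ell$ is close to a limit minimizer of $E$.

The \emph{local field} at spin $v_i$ is $\phi_i=-\nabla_{v_i}E$. Call $\xi_i\in\mathbb R^3$ \emph{admissible} if $|v_i|<1$ or $\xi_i\perp v_i$. Every limit minimizer satisfies
\begin{gather}
v_i=\un(\phi_i)\quad\text{whenever }\phi_i\ne0,\label{eq:first}\\
\sum_i|\phi_i||\xi_i|^2+\nabla^2E(\xi,\xi)\ge0\quad\text{for admissible }\xi.\label{eq:second}
\end{gather}
For a local minimizer, \eqref{eq:first} holds because $E$ is affine in $v_i$. Condition \eqref{eq:second} follows by moving unit spins along great circles and other spins along lines. Both conditions pass to limits.

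For a pair $u^\pm$, write $\bar u=(u^++u^-)/2$ and $\tilde u=(u^+-u^-)/2$. A \emph{block} consists of left spins $u^\pm$ and right spins $w^\pm$, with energy
\begin{equation}
B=-\tfrac12\,e\cdot\bar u-2\,e_z\cdot\bar w-\tilde u\tp M\tilde w.
\end{equation}
Its \emph{rest point} is $u^\pm=e$, $w^\pm=e_z$. Nearby unit spins are determined by their components $\xi^\pm\perp e$ and $\zeta^\pm\perp e_z$. We use the eight components of $\bar\xi,\tilde\xi,\bar\zeta,\tilde\zeta$ as coordinates. We write $x=\tilde\xi_x$ and $x'=\tilde\zeta_x$, and call the other six \emph{transverse}. These six vanish exactly when
\begin{equation}\label{eq:soft}
\begin{aligned}
u^\pm&=\pm xe_x+\sqrt{1-x^2}\,e,\\
w^\pm&=\pm x'e_x+\sqrt{1-x'^2}\,e_z.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:block}
The rest point is the only limit minimizer of $B$. At this point, the Hessian of $B$ in the transverse coordinates is positive definite.
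\end{lemma}

\begin{proof}
For a unit vector $f$ and $0<|a|<1$,
\begin{equation}\label{eq:contract}
\tfrac12|\un(f+a)-\un(f-a)|<|a|.
\end{equation}
This is because $f\pm a$ makes an angle of at most $\arcsin|a|$ with $f$, with equality only if $a\perp f\pm a$, which cannot hold for both signs.

The local fields at $w^\pm$ are $e_z\pm M\tilde u/2$, and those at $u^\pm$ are $(e\pm2M\tilde w)/4$. Suppose $\tilde u\ne0$. By \eqref{eq:first} and \eqref{eq:contract}, $2|\tilde w|<|\tilde u|\le1$. Applying the same two relations to $u^\pm$ gives $|\tilde u|\le2|\tilde w|$, a contradiction. So $\tilde u=0$, and \eqref{eq:first} gives the rest point.

The quadratic part of $B$ at the rest point is
\[
\tfrac14|\bar\xi|^2+|\bar\zeta|^2+\tfrac14|\tilde\xi|^2+|\tilde\zeta|^2-\tilde\xi\tp M\tilde\zeta.
\]
Set $x=x'=0$. If $M\ne I$, then $\tilde\xi$ and $\tilde\zeta$ lie along $e_y$, and $\sigma_y<1$. If $M=I$, they are orthogonal. In both cases the form is positive definite.
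\end{proof}

For part (b), the fields must be produced by other spins. Let $\Gamma$ be the group of orthogonal matrices that commute with $M$. Applying one element of $\Gamma$ to all spins preserves every coupling. A \emph{slice} at a configuration $r^\star$ of unit spins is a small submanifold of the product of spheres through $r^\star$, whose tangent space is complementary to that of the orbit $\Gamma r^\star$. Any configuration of unit spins near the orbit can be moved by $\Gamma$ to a point of the slice near $r^\star$.

\begin{lemma}\label{lem:frame}
Let $\sigma_z>0$. There are a rational combination $R$ of couplings on at most ten spins, called the \emph{frame}, and a configuration $r^\star$ with the following properties.
\begin{enumerate}
\item Every limit minimizer of $R$ lies in $\Gamma r^\star$.
\item At $r^\star$, each spin is aligned with a nonzero local field, and the Hessian of $R$ on a slice is positive definite.
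\item Two left spins have values $r_1^\star=e_x$ and $r_2^\star=e_z$, and one right spin has value $r_0^\star=e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=3$ if $M=I$, and $d=2$ otherwise. For left spins $r_1,\dots,r_d$ and right spins $t_{ij}^\pm$, put
\[
R_0=-\sum_{1\le i<j\le d}\ \sum_\pm(2r_i\pm r_j)\tp Mt_{ij}^\pm.
\]
Consider a limit minimizer of $R_0$.

\emph{No local field vanishes.} If the field at a spin vanishes, then \eqref{eq:second} forces $\xi\tp M\xi'=0$ for all $\xi$ admissible at that spin and all $\xi'$ admissible at any neighbor. The admissible spaces have dimension at least two, so this is impossible when $M$ has rank three. When $M$ has rank two, it forces the spin and its neighbors to be unit vectors in the $xz$-plane. Here $d=2$, and there are three cases.

A zero field at $t^\pm$ means $M(2r_1\pm r_2)=0$, which is impossible for such vectors. Hence $t^\pm=\un(M(2r_1\pm r_2))$. A zero field at $r_1$ means $t^+=-t^-$. Then $r_2=\un(Mt^+)$ is also a unit vector in the plane, and $2r_1\pm r_2$ are antiparallel, although their inner product is $3$. A zero field at $r_2$ means $t^+=t^-=t$. Then $r_1=\un(Mt)$ and the vectors $2r_1\pm r_2$ are parallel, so $r_2=\pm r_1$ and $t=\un(Mr_1)$. Thus $t$ is an eigenvector of $M^2$, hence of $M$, and $r_2=\pm t$. The unit vector $\xi\perp t$ in the plane is admissible at both $r_2$ and $t^+$, yet $\xi\tp M\xi>0$.

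So all spins are unit vectors, and we have a critical point on the product of spheres with positive semidefinite Hessian. Eliminating a variable that sits at a nondegenerate partial minimum preserves these properties and the kernel of the Hessian.

\emph{The case $d=2$.} Write $t^\pm=o_1\cos\tau\pm o_2\sin\tau$, where $0<\tau<\pi/2$ and $o_1,o_2$ are the first two columns of $O\in SO(3)$. Then
\[
R_0=-4\cos\tau\;r_1\tp Mo_1-2\sin\tau\;r_2\tp Mo_2.
\]
Eliminating $r_1,r_2$ and then $\tau$ leaves $-2\sqrt{\operatorname{tr}(PQ)}$, where $P=\diag(4,1,0)$ and $Q=O\tp M^2O$. The trace is Brockett's function~\cite{brockett}. At a critical point, $Q$ commutes with $P$ and is therefore diagonal. For antisymmetric $\Omega$, the second derivative of the trace along $O\mathrm e^{s\Omega}$ is
\[
-2\sum_{i<j}(P_{ii}-P_{jj})(Q_{ii}-Q_{jj})\Omega_{ij}^2.
\]
This must be nonpositive, so $Q_{11}\ge Q_{22}\ge Q_{33}$. Up to $\Gamma$, we get $r_1=o_1=e_x$ and $r_2=o_2=e_z$. The null directions are the $\Omega$ that commute with $Q$, and these are tangent to the orbit.

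\emph{The case $d=3$.} Eliminating the $t_{ij}^\pm$ leaves
\[
-\sum_{i<j}\Bigl(\sqrt{5+4r_i\cdot r_j}+\sqrt{5-4r_i\cdot r_j}\Bigr).
\]
This is a strongly convex function of the three inner products, minimized when they all vanish. If the $r_i$ are linearly independent, the inner products are coordinates on a slice. The $r_i$ are then orthonormal, so $(r_1,r_2,r_3)=(e_x,e_z,e_y)$ up to $\Gamma$, and the Hessian on the slice is positive definite.

We exclude dependent $r_i$ by the rank-deficiency argument of low-rank semidefinite programming~\cite{journee}. All nine spins $v_a$ would be orthogonal to a common unit vector. Write $R_0=\frac12\sum_{a,b}J_{ab}v_a\cdot v_b$. Taking every $\xi_a$ along that vector in \eqref{eq:second} gives $J'=J+\diag(|\phi_a|)\succeq0$, while \eqref{eq:first} gives $\sum_bJ'_{ab}v_b=0$. For any unit spins $v'$,
\[
R_0(v')-R_0(v)=\tfrac12\sum_{a,b}J'_{ab}\,v'_a\cdot v'_b\ge0.
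\]
So $v$ would be a global minimizer. But global minimizers have orthonormal $r_i$.

\emph{The spin $r_0$.} In both cases $r_d^\star=e$. Set $R=R_0-\eta\,r_d\tp Mr_0$ for a small rational $\eta>0$. At a limit minimizer of $R$, the spins of $R_0$ are unit vectors near the orbit just found, and $r_0=\un(Mr_d)$. Eliminating $r_0$ leaves $R_0-\eta|Mr_d|$. For small $\eta$, this function is strongly convex on a fixed coordinate ball of the slice. The center is still critical, because $e$ is an eigenvector of $M$. It is therefore the only critical point in the ball, and the lemma follows.
\end{proof}

We now assemble these pieces.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
In case (a), there is no frame, and we put $f=e$, $f_x=e_x$, $f_z=e_z$. In case (b), we put
\[
f=Mr_0/\sigma_z,\qquad f_x=Mr_1,\qquad f_z=Mr_2/\sigma_z,
\]
which take these same values at $r^\star$. Using $n$ blocks, define
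\begin{equation}
E_0=\Lambda R-\sum_{i=1}^n\bigl[(\tfrac12+\delta_i)f\cdot\bar u_i+2f_z\cdot\bar w_i+\tilde u_i\tp M\tilde w_i\bigr].
\end{equation}
A \emph{probe} with parameters $(\gamma,b,a)$ consists of four new right spins $\omega^{ss'}$, where $s,s'=\pm1$. Its energy is $-\gamma\sum_{s,s'}\omega^{ss'}\cdot\varphi^{ss'}$, with
\begin{equation}
\varphi^{ss'}=f_z+sbf_x+s'\sum_{i}(a)_iM\tilde u_i.
\end{equation}
Let $\kappa=5/64$ and let $L$ be a large integer. The energy $E$ is $E_0$ plus the probes with parameters
\[
\Bigl(\frac{\kappa c_j}{\mu_4AL^4},\,\beta,\,La_j\Bigr)
\quad\text{and}\quad
\bigl(L^{-9},\,0,\,L^2\mathbf 1_i\bigr),
\]
one for each $j$ in Lemma~\ref{lem:quartic} and one for each standard basis vector $\mathbf 1_i$ of $\mathbb R^n$. In each probe of the second kind, we mark the pair $\omega^{++},\omega^{+-}$. Finally, set
\begin{equation}\label{eq:delta}
\delta_i=\frac{2\kappa\mu_2D_i}{\mu_4AL^2}+\frac4{L^5}.
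\end{equation}

We choose a small constant $\varepsilon$, then $\Lambda$ equal to $n$ times a large integer constant, and then $L$ equal to a large power of $n$. The notation $O^*$ hides factors that are polynomial in $n$ and independent of $L$. After clearing denominators, $E$ has the required form and bounded weights. Fix any local minimizer of $E$.

\emph{Step 1: localization.} The other spins act on the frame through linear terms of size $O(n)$, which are small compared with $\Lambda$. By Lemma~\ref{lem:frame}, the frame is near $\Gamma r^\star$. Its local fields are therefore nonzero, and its spins are unit vectors. Applying an element of $\Gamma$ to all spins, we may assume that the frame lies in the slice, as close to $r^\star$ as we wish.

With all other spins fixed, the energy of each block is then $B$ plus a small linear function. By Lemma~\ref{lem:block}, the block consists of unit spins near its rest point. We may thus assume that the coordinates of the frame and of each block have norm less than $\varepsilon$.

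Let $x,x'\in\mathbb R^n$ collect the coordinates $x_i,x_i'$ of the blocks. Let $y$ collect all transverse coordinates and the coordinates of the slice, centered at $r^\star$. Consider the Hessian of $E_0$ in $y$ on this $\varepsilon$-region. For some constant $c>0$, its diagonal part for each block is at least $c$, and that for the frame is at least $c\Lambda-O(n)$. Mixed frame--block entries are $O(1)$, and different blocks do not mix. By the choice of $\Lambda$,
\begin{equation}\label{eq:convex}
\nabla_y^2E_0\succeq\tfrac c2I.
\end{equation}

\emph{Step 2: there is no transverse force at $y=0$.} Let $E_1=-\sum\gamma|\varphi^{ss'}|$ be the total probe energy when each probe spin is aligned with its field. We claim that, for all $x,x'$ in the region,
\begin{equation}\label{eq:noforce}
\nabla_yE_0=\nabla_yE_1=0\qquad\text{at }y=0.
\end{equation}
At such a point, \eqref{eq:soft} holds and
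\begin{equation}\label{eq:probe}
\varphi^{ss'}=e_z+(sb+s'a\cdot x)e_x.
\end{equation}
Reversing both signs reflects the $x$-component. So for aligned probe spins, $\sum\omega^{ss'}$ lies along $e_z$, while $\sum s\,\omega^{ss'}$ and $\sum s'\omega^{ss'}$ lie along $e_x$. Consequently, every field that a block or a probe exerts on $r_0$, $r_1$, or $r_2$ is parallel to that spin. Since $r^\star$ is critical for $R$, the derivatives along the slice vanish.

Likewise, each of $E_0$ and $E_1$ exerts fields of the form $\alpha e\pm\alpha'e_x$ on $u_i^\pm$. These have no component along the third axis. By mirror symmetry, their contributions cancel under a common shift of the two $x$-components. The same argument applies to $w_i^\pm$, and \eqref{eq:noforce} follows.

\emph{Step 3: the minimizer has $y=0$.} With the probe spins held fixed, the probe terms have $y$-gradient $O^*(L^{-3})$. Stationarity, together with \eqref{eq:convex} and \eqref{eq:noforce}, gives $|y|=O^*(L^{-3})$.

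On the segment from $(x,x',0)$ to $(x,x',y)$, each $\varphi^{ss'}$ therefore differs from \eqref{eq:probe} by $O^*(L^{-1})$, and has norm at least $1/2$. Hence the probe spins are aligned with their fields, and $(x,x',y)$ is a local minimizer of $E_0+E_1$. Moreover, $\nabla_y^2E_1=O^*(L^{-2})$ on the segment. So $E_0+E_1$ is strongly convex along the segment, and its $y$-gradient vanishes at both ends. This forces $y=0$.

\emph{Step 4: the reduced objective.} At $y=0$, the variable $x_i'$ appears only in the strictly convex expression $-2\sqrt{1-x_i'^2}-x_ix_i'$. Its minimum is $-\sqrt{4+x_i^2}$, attained at a point that depends continuously on $x_i$. Thus $x$ is a local minimizer of
\[
g(x)=\sum_i\Bigl[q(x_i)-\delta_i\sqrt{1-x_i^2}\Bigr]+\sum_{\text{probes}}\gamma\,\Psi_b(a\cdot x),
\]
where
\begin{align*}
q(t)&=-\tfrac12\sqrt{1-t^2}-\sqrt{4+t^2}\\
&=-\tfrac52+\kappa t^4+\tfrac{15}{512}t^6+O(t^8).
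\end{align*}
Expand the probes using Lemma~\ref{lem:profile}. Since $\sum_jc_j(a_j\cdot x)^2=\sum_iD_ix_i^2$, the choice \eqref{eq:delta} cancels all quadratic terms. We obtain
\begin{equation}
g(x)=g(0)+\frac\kappa A\,p(x)+\varrho(x),
\end{equation}
where $\varrho$ is the sum over $i$ and $j$ of the terms
\begin{gather*}
q(x_i)+\tfrac52-\kappa x_i^4,\qquad
\delta_i\Bigl(1-\tfrac12x_i^2-\sqrt{1-x_i^2}\Bigr),\\
\frac{\kappa c_j}{\mu_4AL^4}\,\rho(La_j\cdot x),\qquad
L^{-9}\rho_0(L^2x_i).
\end{gather*}
For $\|x\|_\infty<\varepsilon$, each of these terms is nondecreasing along rays from the origin. Together with the bounds of Lemma~\ref{lem:profile}, this gives
\begin{gather}
x\cdot\nabla\varrho(x)\ge0,\label{eq:radial}\\
\|\nabla\varrho(x)\|_1=O^*\bigl(L^{-1}\|x\|_\infty^3+L^2\|x\|_\infty^5\bigr).\label{eq:small}
\end{gather}

\emph{Step 5: the dichotomy.} By \eqref{eq:probe}, the $i$th marked pair is $\un(e_z\pm L^2x_ie_x)$. In a no-instance, \eqref{eq:radial} gives $x\cdot\nabla g\ge4\kappa p(x)/A>0$ for $x\ne0$. So $x=0$, and the spins of each marked pair are equal.

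In a yes-instance, \eqref{eq:small} gives $\|\nabla\varrho\|_1\le\kappa\|x\|_\infty^3/(2A)$ on the cube $\|x\|_\infty\le100/L^2$. By Lemma~\ref{lem:quartic}, $g$ has no nonzero critical point in this cube. It also decreases from the origin along the sign vector $s$ of that lemma. The minimizer therefore has $L^2|x_i|>100$ for some $i$. The $i$th marked pair then makes an angle greater than $2\arctan100>3.1$.
\end{proof}

\section{Reduction to VQA training}

Let $T(a,b,c)\in\Sph$ be the Bloch vector of $R_x(c)R_y(b)R_x(a)|0\rangle$. For the circuit \eqref{eq:circuit}, the objective is an energy evaluated at these vectors: each Pauli operator in $H$ is replaced by the corresponding spin component. We identify interactions with their energies and ignore additive constants.

We use the following observation from Ref.~\cite{koh}. If $\Phi$ is a continuous open surjection, then $\theta$ locally minimizes $E\circ\Phi$ if and only if $\Phi(\theta)$ locally minimizes $E$.

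\begin{lemma}\label{lem:transfer}
The map $T$ is an open surjection onto $\Sph$. The maps $(u^+,u^-)\mapsto\tilde u$ from $\Ball^2$ to $\Ball$, and $v\mapsto v_z$ from $\Ball$ to $[-1,1]$, are also open surjections. Every local minimizer of an energy over $\Sph^N$ is a local minimizer over $\Ball^N$.
\end{lemma}

\begin{proof}
Euler angles cover $SO(3)$ and are local coordinates when $\sin b\ne0$. So $T$ is surjective, and open at those points. When $\sin b=0$, the component $T_x=\cos a\sin b$ vanishes and takes both signs in every neighborhood. Since $c$ rotates about the $x$-axis, $T$ is open there too.

The next two maps are linear maps from a convex set $\mathcal D$ onto a ball. Each has a continuous right inverse, and each boundary point of the ball has only one preimage. This gives openness at those preimages. At any other point $\omega$, the image of $(1-t)\omega+t\mathcal D$ is a neighborhood of the image of $\omega$, for every small $t>0$.

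Finally, a point of $\Ball$ close to $v\in\Sph$ is the midpoint of two points of $\Sph$ close to $v$. An energy is affine in each spin. So its value at a point of $\Ball^N$ near the minimizer is an average of its values at nearby points of $\Sph^N$.
\end{proof}

An error of $1/4$ in each angle moves each Bloch vector through an angle of at most $3/4$. Suppose that an $\cS$-observable has an energy that reveals $(G,k)$. By Lemma~\ref{lem:transfer}, any solution of local training has all marked angles at most $1.5$ in a no-instance, and some marked angle above $1.6$ in a yes-instance. To prove strong $\NP$-hardness, it therefore suffices to construct such an observable with bounded weights.

The upper bounds rest on the next lemma. The connection between multilinear objectives and single-flip local search is well known; see, e.g., Ref.~\cite{podobrii}. Larger flips are needed to handle ties.

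\begin{lemma}\label{lem:flip}
Let $E$ be a multilinear polynomial of degree at most $\ell$. If $z\in\{\pm1\}^N$ cannot be improved by flipping at most $\ell$ coordinates, then $z$ is a local minimizer of $E$ over $[-1,1]^N$.
\end{lemma}

\begin{proof}
With $t_i=|z_i'-z_i|/2$, write
\[
E(z')-E(z)=\sum_{J\ne\emptyset}c_J\prod_{i\in J}t_i.
\]
If $J$ is inclusion-minimal with $c_J\ne0$, then $c_J$ is the change caused by flipping $J$, so $c_J>0$. Every other monomial that occurs is a minimal one multiplied by a factor that tends to zero as $z'\to z$. The sum is therefore nonnegative near $z$.
\end{proof}

We also use a simple \emph{saddle rule}. Suppose that a function is affine in each of two variables $z,z'\in[-1,1]$, with a nonzero coefficient of $zz'$. If $|z|<1$ and both partial derivatives vanish, then the point is not a local minimizer. Indeed, the change in value is proportional to the product of the two displacements, which can have either sign.

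\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} If $\cS$ is one-local, we align each spin with its fixed local field and compute its angles.

If $\cS$ is classical, the energy is a multilinear polynomial of constant degree $\ell$ in the components $z_i$ of the spins along one axis. By Lemma~\ref{lem:flip} and continuity, it suffices to find a vertex that no flip of at most $\ell$ coordinates improves. Let $W\ge2$ bound the sum of the absolute values of the integers that specify the weights. Up to a fixed denominator, the energies of vertices are algebraic integers in a fixed number field, and all their conjugates are $O(W)$. A nonzero algebraic integer has norm at least one in absolute value. Hence distinct energies differ by at least $W^{-O(1)}$. Scaling and rounding gives an integer cost function, which places the search in $\PLS$. Also, every improving sequence has length $W^{O(1)}$, which is polynomial for bounded weights.

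For the lower bounds, write each interaction as
\[
h(u,v)=u\tp M_hv+a_h\cdot u+b_h\cdot v.
\]
We may exchange $u$ and $v$ and take linear combinations. As in Refs.~\cite{cm,kall}, replacing each spin by a pair removes the linear terms:
\begin{equation}\label{eq:double}
\tfrac14\sum_{s,s'=\pm1}ss'\,h(u^s,v^{s'})=\tilde u\tp M_h\tilde v.
\end{equation}
By Lemma~\ref{lem:transfer}, local minimizers of the doubled system give local minimizers in the variables $\tilde v$. Moreover, $v^+=\tilde v$ whenever $\tilde v$ is a unit vector.

\emph{$\PLS$-hardness.} Let $\cS$ be classical and not one-local. By \eqref{eq:double} and Lemma~\ref{lem:transfer}, we can realize any function $\sum w_{ij}z_iz_j$ on a cube. Finding a cut that no single flip improves is $\PLS$-complete for integer edge weights~\cite{sy}. Delete isolated vertices, number the edges $1,\dots,m$, and replace the weight $w_j$ of edge $j$ by $2^{m+1}w_j+2^j$. Every flip that was improving remains improving, and no nonempty signed sum of weights is now zero.

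Consider a local minimizer with $|z_i|<1$. The derivative in $z_i$ vanishes, so some neighbor $j$ also has $|z_j|<1$. This contradicts the saddle rule. Every local minimizer is therefore a vertex, and no single flip improves it. Its signs can be read from Bloch vectors known to within an angle of $3/4$.

\emph{$\NP$-hardness when some combination $h$ has $\operatorname{rank}M_h\ge2$.} By the singular value decomposition, a rescaling and separate orthogonal changes of coordinates on the left and right spins turn $M_h$ into a matrix $M$ with $\sigma_z>0$. Proposition~\ref{prop:core}(b) and \eqref{eq:double} then give a revealing $\cS$-observable.

\emph{$\NP$-hardness when every combination has rank at most one.} A nonsymmetric $M_h$ would give a matrix $M_h-M_h\tp$ of rank two. So would the sum of two symmetric rank-one matrices with different axes. We may therefore choose axes so that every $M_h$ is a multiple of $e_xe_x\tp$. Since $\cS$ is not one-local, symmetrizing and rescaling gives an interaction
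\begin{equation}
h(u,v)=u_xv_x+c\cdot(u+v).
\end{equation}
Suppose that $c$ is a multiple of $e_x$. Since $\cS$ is not classical, subtracting a multiple of $h$ from a suitable interaction gives $a\cdot u+b\cdot v$ with $a\notin\mathbb Re_x$. Using a fresh, otherwise uncoupled spin for $v$ provides the field $a\cdot u$, which we can add to both arguments of $h$. After a rotation about the $x$-axis, we may thus assume that $c=(c_x,0,c_z)$ with $c_z>0$.

Take $E$ from Proposition~\ref{prop:core}(a) with $M=e_xe_x\tp$. Since $e_z=(c-c_xe_x)/c_z$, we can write $E=E_c+\sum_i\beta_iv_{ix}$, where $E_c$ contains only couplings $u_xv_x$ and fields along $c$. We remove the two kinds of field in turn.

First add spins $g,g'$ and set
\[
E'=E_c+g_x\sum_i\beta_iv_{ix}-K(g_xg'_x+\lambda\,c\cdot g').
\]
Here $\lambda=2/c_x$ if $c_x\ne0$ and $\lambda=0$ otherwise, and the integer $K$ is of order $1+\sum_i|\beta_i|$, with a large constant factor. Consider a local minimizer. If $c_x\ne0$, then \eqref{eq:first} gives $g'_x\ge1/(1+|\lambda c|)$, and hence $g=e_x$. If $c_x=0$, the saddle rule excludes $g_x=0$. Then $|g'_x|=1$, and hence $g=\pm e_x$. In this case $E_c$ is unchanged when all $x$-components are reflected. So $v$ or its mirror image locally minimizes $E$, and $E'$ reveals $(G,k)$.

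Now write $E'=\sum J_{ij}h(v_i,v_j)+\sum_i\alpha_i\,c\cdot v_i$, counting $g,g'$ among the $v_i$. Add spins $a,b,s$ and define
\begin{align*}
E''={}&\sum J_{ij}h(v_i,v_j)+K'[h(a,b)-h(a,s)-h(b,s)]\\
&+\sum_i\frac{\alpha_i}2[h(v_i,a)+h(v_i,b)-h(s,a)-h(s,b)],
\end{align*}
where the integer $K'$ is of order $1+\sum_i|\alpha_i|$, with a large constant factor. This uses only $h$, and it expands to
\begin{align*}
E''={}&E'+K'a_xb_x-\Bigl(2K'+\sum_i\alpha_i\Bigr)c\cdot s\\
&+(a_x+b_x)\Bigl[\sum_i\frac{\alpha_i}2(v_{ix}-s_x)-K's_x\Bigr].
\end{align*}
The local field at $s$ has norm $O(K')$ and $z$-component at least $K'c_z$. At a local minimizer, $|s_x|$ is therefore at most a constant smaller than one. The derivative in $a_x$ differs from $K'(b_x-s_x)$ by at most $\sum_i|\alpha_i|$. So $|b_x|=1$ forces $a_x=-b_x$, and the same holds with $a$ and $b$ exchanged. The saddle rule excludes the remaining case $|a_x|,|b_x|<1$. Thus $a_x+b_x=0$, and $v$ locally minimizes $E'$. Hence $E''$ reveals $(G,k)$.
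\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
The upper bounds above apply to any constant locality, and frozen qubits only contribute constants.

By freezing an argument of an interaction at $\pm e_x$, $\pm e_y$, or $\pm e_z$ and taking linear combinations, we can extract its constant part or the coefficient of any of its components. Doing this in all arguments but one gives fields $a\cdot v$. Let $\mathcal W$ be the span of all vectors $a$ obtained in this way. Every interaction depends on its spins only through their projections onto $\mathcal W$. In particular, $\cS$ is classical if $\dim\mathcal W\le1$.

If $\cS$ is not one-local, extracting in all arguments but two and subtracting fields gives a nonzero coupling $u\tp M_0v$. The row and column spaces of $M_0$ lie in $\mathcal W$. For classical $\cS$, this is an Ising coupling, and $\PLS$-hardness follows as before.

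Otherwise $\dim\mathcal W\ge2$. We can then bring $M_0$ to the form $M$ with the $x$- and $z$-axes of both sides in $\mathcal W$. If $M=I$, then $\mathcal W=\mathbb R^3$. All the terms in Proposition~\ref{prop:core}(a) are therefore available.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
Any entangling two-qubit gate, together with single-qubit gates, implements CNOT exactly with a constant number of gates~\cite{bremner}. The same then holds for any fixed unitary.

Take $E$ from Proposition~\ref{prop:core}(a) with $M=e_xe_x\tp$. Its terms are multiples of $u_xv_x$, $v_x$, and $v_z$. Apply a controlled swap, with control $|+\rangle$, to a qubit with Bloch vector $v$ and one half of a Bell pair. Each of the two outputs has Bloch vector $v/2$. A binary tree of these operations gives $D$ leaves with Bloch vector $v/D$. With $D=O(N)$, every term of $E$ can be assigned its own leaves.

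Leaves of different trees are uncorrelated. For a coupling term, Hadamard gates and a CNOT on its two leaves thus give a qubit with $\langle Z\rangle=u_xv_x/D^2$. For a field term, a change of basis gives $\langle Z\rangle=v_x/D$ or $v_z/D$.

Since $\cS$ contains a nonscalar operator, the space $\mathcal W$ of the preceding proof is nonzero. After a fixed rotation, each of these expectations can therefore be read by an $\cS$-observable with frozen ancillas. Multiplying the weights by $D$ or $D^2$ makes $F$ a positive multiple of $E\circ T$, up to an additive constant. This function can be evaluated classically, and hardness follows from Lemma~\ref{lem:transfer}.
\end{proof}

\section{Concluding remarks}

For the architectures considered here, relaxing global to local optimality avoids $\NP$-hardness for interacting qubits exactly when the interactions are classical and no entangling gate is available, assuming $\NP\ne\mathsf{coNP}$. The distinction is geometric. A classical interaction sees only a segment of each Bloch ball, and a local minimizer can be certified by checking polynomially many flips. Any other interacting set sees a curved boundary, and this is enough to hide an $\NP$-hard question in the fourth-order behavior at one critical point.

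The results are worst-case statements. Our reductions use signed weights, unrestricted interaction graphs, and exactly degenerate critical points. It remains open whether frozen qubits can be removed from Theorem~\ref{thm:frozen} for interactions on three or more qubits. We also do not classify lattice models, or fixed entangling layouts in which every gate is trainable.

\section*{Data Availability}
This work is theoretical and involves no data.

\begin{thebibliography}{99}
\bibitem{cerezo} M.~Cerezo \emph{et al.}, Variational quantum algorithms, Nat. Rev. Phys. \textbf{3}, 625 (2021).
\bibitem{bittel} L.~Bittel and M.~Kliesch, Training variational quantum algorithms is NP-hard, Phys. Rev. Lett. \textbf{127}, 120502 (2021).
\bibitem{koh} D.~E.~Koh, T.~Mundo, I.~Sakos, and A.~Varvitsiotis, Training variational quantum algorithms is NP-hard, even locally, arXiv:2610.05128.
\bibitem{ahmadi} A.~A.~Ahmadi and J.~Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, Math. Program. \textbf{195}, 783 (2022).
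\bibitem{senge} S.~Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141, Sec.~10.30.19.
\bibitem{cubic} The computational landscape of constrained cubic regularization and quadratic programming, arXiv:2612.28880, Corollary~B.1.
\bibitem{sakos} I.~Sakos, A.~Varvitsiotis, G.~Korpas, and W.~Lin, Global optimization for parametrized quantum circuits, arXiv:2603.21757.
\bibitem{cm} T.~Cubitt and A.~Montanaro, Complexity classification of local Hamiltonian problems, SIAM J. Comput. \textbf{45}, 268 (2016).
\bibitem{kall} J.~Kallaugher, O.~Parekh, K.~Thompson, Y.~Wang, and J.~Yirka, Complexity classification of product state problems for local Hamiltonians, arXiv:2401.06725.
\bibitem{chen} C.-F.~Chen, H.-Y.~Huang, J.~Preskill, and L.~Zhou, Local minima in quantum systems, arXiv:2309.16596.
\bibitem{konto} A.~Kontogiannis, I.~Panageas, and V.~Pollatos, The computational complexity of avoiding strict saddle points in constrained optimization, arXiv:2604.02285.
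\bibitem{jpy} D.~S.~Johnson, C.~H.~Papadimitriou, and M.~Yannakakis, How easy is local search?, J. Comput. Syst. Sci. \textbf{37}, 79 (1988).
\bibitem{gjs} M.~R.~Garey, D.~S.~Johnson, and L.~Stockmeyer, Some simplified NP-complete graph problems, Theor. Comput. Sci. \textbf{1}, 237 (1976).
\bibitem{ho} J.~M.~Hendrickx and A.~Olshevsky, Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$, SIAM J. Matrix Anal. Appl. \textbf{31}, 2802 (2010).
\bibitem{brockett} R.~W.~Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, Linear Algebra Appl. \textbf{146}, 79 (1991).
\bibitem{journee} M.~Journ\'ee, F.~Bach, P.-A.~Absil, and R.~Sepulchre, Low-rank optimization on the cone of positive semidefinite matrices, SIAM J. Optim. \textbf{20}, 2327 (2010).
\bibitem{podobrii} M.~Podobrii, V.~Kuzmin, V.~Voloshinov, M.~Veshchezerova, and M.~R.~Perelshtein, Qubit-efficient quantum local search for combinatorial optimization, arXiv:2502.02245.
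\bibitem{sy} A.~A.~Sch\"affer and M.~Yannakakis, Simple local search problems that are hard to solve, SIAM J. Comput. \textbf{20}, 56 (1991).
\bibitem{bremner} J.-L.~Brylinski and R.~Brylinski, Universal quantum gates, arXiv:quant-ph/0108062; M.~J.~Bremner \emph{et al.}, Practical scheme for quantum computation with any two-qubit entangling gate, Phys. Rev. Lett. \textbf{89}, 247902 (2002).
\end{thebibliography}

\end{document}
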